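# The Price of Adaptation for the Shape of a Centered Unimodal Elliptical Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy is lost in estimating the shape matrix of a centered elliptical distribution on $\mathbb R^p$ when its nonincreasing density generator is unknown. The benchmark is the minimax median error of an oracle that knows the generator. The comparison is uniform over generators and assumes no smoothness. Suppose that the shape ranges over a set of effective dimension $D$, that $n\ge CD$, and that the log-volume of the ellipsoid through an observation has third absolute moment at most $L^3$, where $L\ge4$. Then the best attainable ratio of squared errors has order
$$1+\min\{n,(nL^2)^{1/3}\}/D .$$
If $(nL^2)^{1/3}\ll D\ll n$, a computationally inefficient estimator using $(1+o(1))n$ observations attains $1+o(1)$ times the oracle's error. For unrestricted shapes and $L\asymp p$, which allows Student tails, uniform adaptation is therefore exact in this sense when $p^2\ll n\ll p^4$, and fails even in rate when $n\gg p^4$. The results also cover sparse precision matrices.

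*AMS subject classifications:* Primary 62G05, 62H12; secondary 62C20.

*Keywords and phrases:* Adaptive estimation, elliptical density, Grenander estimator, high-dimensional inference, reverse hypercontractivity.

## 1. Introduction.

A parameter can be estimated adaptively if ignorance of a nuisance function costs nothing to first order. The idea is due to Stein [17], and Stone [18] carried it out for a center of symmetry. Bickel [3] showed that it applies to the scatter matrix of an elliptical distribution, up to scale; see also [11, 16]. These theorems fix the dimension and a regular density, and then let $n$ grow. Such convergence need not be uniform in the density [13].

Bhattacharyya and Bickel [2] sought adaptive estimators for elliptical models of growing dimension, under weak tail conditions. They fit a monotone generator by a Grenander-type estimator, smooth it, and use its logarithmic slopes as weights in a regularized covariance estimate. Their bounds are not compared with the error attainable when the generator is known. Once $p$ varies with $n$, so does the generator, and the question becomes a uniform one. Can a single estimator match the oracle for all monotone generators with given tail behavior?

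Much is at stake in this comparison. Tyler's estimator [19] discards the radii and has Frobenius error of order $p/\sqrt n$ for every generator [9]. An oracle that knows the data to be uniform on an ellipsoid attains $p^2/n$. Other high-dimensional methods for elliptical data are surveyed in [8], and Xu and Samworth [23] estimate the density itself under log-concavity.

The closest finite-sample results concern location and regression. Gupta, Lee and Price [10] attain a smoothed Fisher information bound for a symmetric location. Kao, Xu and Zhang [12] adapt to rates faster than $n^{-1/2}$, and Wang and Gao [22] attain the oracle rate for symmetric log-concave noise. Compton and Valiant [5] nearly attain two-point testing rates for mixtures of such densities, and show that this is impossible over all symmetric unimodal densities. Compton and Schramm [4] extend the positive result to regression.

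We find that dimension changes the picture for unimodal classes. The loss is governed by the ratio of two effective dimensions, that of the generator and that of the parameter. To our knowledge, neither its order nor uniform adaptation with the exact constant over such a nonsmooth class was known.

### 1.1. *Contributions and Outline of the Paper.*

The center is known throughout, as in [2, Section 6.1].

1. We find the oracle's error, up to constants, for every nonincreasing generator (Theorem 3).
2. We find the price of adaptation up to constants, with no logarithmic gap (Theorem 4). It is attained by an iterated variant of the scheme of [2].
3. When the generator has much smaller effective dimension than the parameter, we match the oracle's error up to a factor $1+\varepsilon$, using $\varepsilon n$ extra observations (Theorem 5). The proof needs no formula for the oracle's error and no local asymptotic normality.

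Section 2 states the results. Sections 3 and 4 treat the generator and the shape, Section 5 proves the theorems, and Section 6 gives applications.

## 2. Elliptical Distributions and Main Results.

Let $p\ge2$. A *shape* is a positive definite $p\times p$ matrix $\Omega$ of determinant one. Put
$$U_\Omega(x)=\log\operatorname{vol}\{y:y^T\Omega y\le x^T\Omega x\}=\tfrac p2\log(x^T\Omega x)+\text{const}.$$

**Definition 1.** A *generator* is a nonincreasing, right-continuous function $G:\mathbb R\to[0,\infty)$ with $\int e^uG(u)\,du=1$. We write $P_{\Omega,G}$ for the law with density $G(U_\Omega(x))$.

Every centered unimodal elliptical density has this form. In the coordinates $u=U_\Omega(x)$ and $s=\Omega^{1/2}x/|\Omega^{1/2}x|$, Lebesgue measure is $e^udu$ times the uniform law on the sphere. Hence, if $X\sim P_{\Omega,G}$, the variable $U=U_\Omega(X)$ has density $e^uG(u)$ and is independent of the direction of $X$.

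Monotonicity gives Khintchine's representation $U=W-E$. Here $E$ is standard exponential, and $W$ is independent of $E$ with law $-e^u\,dG(u)$. For $w>0$ define
$$\lambda_w(u)=1-\frac{G(u+w)}{G(u)}=\mathbb P(E\le w\mid U=u),\qquad \omega(w)=\mathbb E\lambda_w(U)^2, \tag{2.1}$$
with $\lambda_w(u)=1$ if $G(u)=0$. The function $\omega$ plays the role of a Hellinger modulus in the sense of [7].

For $L\ge4$ let
$$\mathcal G(L)=\{G:\mathbb E|U|^3\le L^3\}.$$
A change of units shifts $U$. The condition thus says that $\mathbb E|\log(X^T\Omega X/y_0)|^3\le(2L/p)^3$ for a specified $y_0>0$. In suitable units, $L$ has order $1$ for the uniform law on an ellipsoid, $\sqrt p$ for the Gaussian, and $p$ for a Student law with any fixed number of degrees of freedom. No moment of $X$ is required.

### 2.1. *Some Notations.*

We use the affine-invariant metric
$$d(\Omega,\Omega')=\|\log(\Omega^{-1/2}\Omega'\Omega^{-1/2})\|_F .$$
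For symmetric $H,H'$ of Frobenius norm at most $R\le1$, the formula for the derivative of the exponential map [1, Chapter 6] gives
$$\|H-H'\|_F\le d(e^H,e^{H'})\le(1+CR)\|H-H'\|_F. \tag{2.2}$$
For functions on $\mathbb R$, $\|\cdot\|$ is the norm of $L^2(e^udu)$. Constants $c,C>0$ depend only on the number $A$ below, and $c_\varepsilon,C_\varepsilon$ may also depend on $\varepsilon$. The relation $\asymp$ means equality up to factors $c,C$. Estimators may be randomized.

### 2.2. *Main Results.*

Let $\Theta$ be a closed set of shapes. We assume that it has effective dimension $D\ge1$ in the following sense, for some $A\ge1$.

- **(A1)** The sets $\{x:x^T\Omega x<x^T\Omega'x\}$, with $\Omega,\Omega'\in\Theta$, have VC dimension at most $AD$.
- **(A2)** For $0<r\le R\le1$, every ball of radius $R$ in $\Theta$ is covered by $(3R/r)^{AD}$ balls of radius $r$.
- **(A3)** For $0<r\le1$, $\Theta$ has a subset of diameter at most $r$ with at least $\max\{16,e^{D/A}\}$ points, pairwise more than $r/A$ apart.

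Unrestricted shapes have $D=p^2$; see Section 6.

**Definition 2.** The *oracle error* $r_n(G)$ is the infimum of all $r$ for which some estimator based on $n$ independent observations, allowed to depend on $G$, satisfies
$$P^n_{\Omega,G}\{d(\hat\Omega,\Omega)\le r\}\ge1/2\quad\text{for all }\Omega\in\Theta .$$
The *price of adaptation* $\Pi_n(L)$ is the infimum of all $M$ for which a single estimator satisfies
$$P^n_{\Omega,G}\{d(\hat\Omega,\Omega)\le M r_n(G)\}\ge1/2\quad\text{for all }\Omega\in\Theta,\ G\in\mathcal G(L).$$

Define $\delta_n=\delta_n(G)$ and $K$ by
$$\omega(\delta_n)=D/n,\qquad K=(nL^2)^{1/3}.$$

**Theorem 3.** *Assume (A1)–(A3) and $n\ge CD$. Then $r_n(G)\asymp\delta_n(G)$ for every generator $G$.*

**Theorem 4.** *Assume (A1)–(A3), $n\ge CD$ and $L\ge4$. Then*
$$\Pi_n(L)^2\asymp 1+\frac{\min\{n,K\}}{D}.$$
*The estimator of Section 5.1 attains the upper bound with probability at least $1-e^{-D}$.*

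**Theorem 5.** *Assume (A1)–(A3), and let $0<\varepsilon<1$ and $L\ge4$. If $n\ge C_\varepsilon D$ and $K\le c_\varepsilon D$, there is an estimator based on at most $(1+\varepsilon)n$ observations such that, for all $\Omega\in\Theta$ and $G\in\mathcal G(L)$,*
$$\mathbb P\{d(\hat\Omega,\Omega)\le(1+\varepsilon)\,r_n(G)\}\ge1-Ce^{-c_\varepsilon D}.$$

By Theorem 3 and Lemma 6 below, $r_{2n}(G)\asymp r_n(G)$. The extra observations in Theorem 5 therefore cannot remove the loss in Theorem 4: its conclusion at confidence $1/2$ is impossible once $\min\{n,K\}\ge CD$.

## 3. Inference I: Estimation of the Density Generator.

### 3.1. *The Modulus.*

The first lemma shows that $\omega$ grows at least linearly. This is the main consequence of unimodality.

**Lemma 6.**

*(a) The function $\omega$ is continuous and strictly increasing, and $(1-e^{-w})^2\le\omega(w)\le w$. For all $s,t>0$ we have $\omega(t)\le(1+t/s)^2\omega(s)$. If $s\le t\le1$, then $\omega(t)\ge c(t/s)\omega(s)$.*

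*(b) For real $t$, $\|\sqrt{G(\cdot+t)}-\sqrt G\|^2\le e^{|t|}\omega(|t|)$.*

*(c) Let $\hat G$ be another generator, with associated $\hat\lambda_w$ and $\hat\omega$, and put $\eta=\|\sqrt G-\sqrt{\hat G}\|$. Then $\|\lambda_w\sqrt G-\hat\lambda_w\sqrt{\hat G}\|\le4\eta$. In particular, $|\sqrt{\omega(w)}-\sqrt{\hat\omega(w)}|\le4\eta$.*

*Proof.* (a) The bounds on $\omega(w)$ follow from $0\le\lambda_w\le1$ and $\mathbb E\lambda_w(U)=1-e^{-w}$. Write $l=\lambda_s(U)$ and $l'=\lambda_t(U+s)$. Then
$$\lambda_{s+t}(U)=l+(1-l)l',\qquad \mathbb E(1-l)l'^2=e^{-s}\omega(t).$$
By Minkowski's inequality, $\sqrt\omega$ is subadditive. Also,
$$(l+(1-l)l')^2-l^2-(1-l)l'^2=l(1-l)l'(2-l')\ge0,$$
so $\omega(s+t)\ge\omega(s)+e^{-s}\omega(t)$. These two inequalities and their iterates give the remaining assertions.

(b) For $t>0$ use $1-\sqrt{1-\lambda_t}\le\lambda_t$. For $t<0$, change variables.

(c) We have $\lambda_w\sqrt G=y-z^2/y$, with $y=\sqrt{G(u)}$ and $z=\sqrt{G(u+w)}$. On the cone $0\le z\le y$, both partial derivatives of this expression are bounded by $2$ in absolute value. ∎

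For $n\ge CD$ it follows that
$$D/n\le\delta_n\le C\sqrt{D/n},\qquad n\,\omega(t)\ge cD\,t/\delta_n\quad(\delta_n\le t\le1). \tag{3.1}$$

### 3.2. *Maximum Likelihood Estimation.*

We use two standard facts. Here $N_{[\,]}$ denotes a bracketing number.

- **(F1)** For a finite measure $\nu$, monotone functions with values in a fixed interval of length $M$ satisfy $\log N_{[\,]}(\eta,L^2(\nu))\le CM\nu(\mathbb R)^{1/2}/\eta$ [21, Theorem 2.7.5].
- **(F2)** Let $f_0$ belong to a convex class of densities $f$ for which the functions $f/(f+f_0)$ satisfy $\log N_{[\,]}(\eta,L^2(f_0))\le M/\eta$, with $M\ge1$. For $x\ge1$, the maximum likelihood estimator from $m$ observations has squared Hellinger error at most $C\{(M/m)^{2/3}+x/m\}$ with probability at least $1-e^{-x}$ [20, Theorem 7.6].

Given $V_1,\dots,V_m$, let $\hat G$ be the maximum likelihood generator, taken in its right-continuous version. It is Grenander's estimator applied to the volumes $e^{V_i}$, which is the estimator of [2, Section 3.1].

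**Lemma 7.**

*(a) Suppose the $V_i$ are independent with density $e^vG_0(v)$, where $G_0\in\mathcal G(2L)$ and $m\le n$. For $x\ge1$, with probability at least $1-e^{-x}$,*
$$\|\sqrt{\hat G}-\sqrt{G_0}\|^2\le C(K+x)/m .$$

*(b) The class $\mathcal G(L)$ can be partitioned into at most $e^{CK}$ cells with the following property. If $G,G'$ lie in one cell and $G^+$ is the pointwise supremum of that cell, then $\|\sqrt G-\sqrt{G'}\|^2$ and $\|\sqrt G-\sqrt{G^+}\|^2$ are at most $K/n$.*

*Proof.* (a) Partition $\{G_0>0\}$ into the intervals
$$\{v\in[j,j+1):2^{-k-1}G_0(j)<G_0(v)\le2^{-k}G_0(j)\},\qquad j\in\mathbb Z,\ k\ge0.$$
Such an interval has probability at most $C2^{-k}\mathbb P(j-1\le V<j)$. Call these probabilities $\pi_i$. Hölder's inequality with weights $(1+|j|/L)^3$ gives $\Sigma:=\sum_i\pi_i^{1/3}\le CL^{2/3}$.

The function $G/(G+G_0)$ is the logistic function of $\log G-\log G_0$. On each interval its upward variation is at most $(\log2)/4$, so it is a difference of two uniformly bounded monotone functions. Apply (F1) on interval $i$ with $\eta_i^2=\eta^2\pi_i^{1/3}/\Sigma$, using the trivial bracket when $\eta_i^2\ge\pi_i$. The total entropy is at most $C\Sigma^{3/2}/\eta\le CL/\eta$. Now use (F2).

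(b) Put $h(u)=e^{u/2}\sqrt{G(u)}\,(1+|u|/L)^{3/4}$. By Cauchy–Schwarz, $\int h\le C\sqrt L$. Since $e^{-u}h(u)$ is nonincreasing, $h\le C\sqrt L$, and $\int_{-\infty}^uh-h(u)$ is nondecreasing. Thus $h$ is a difference of monotone functions bounded by $C\sqrt L$.

Apply (F1) with $\nu(du)=(1+|u|/L)^{-3/2}du$, which has mass $4L$. The functions $\sqrt G$ have bracketing entropy at most $CL/\eta$ for $\|\cdot\|$. Take $\eta^2=K/n$, so that $L/\eta=K$. ∎

### 3.3. *Smoothed Weights.*

In place of the spline slopes of [2], we use the weights
$$\psi(u)=\psi_w(u)=\sup_v\hat\lambda_w(v)e^{-|u-v|/w},\qquad 0<w\le1.$$
They satisfy
$$0<\psi\le1,\qquad\psi(u+t)\le e^{|t|/w}\psi(u),\qquad|\psi'|\le\psi/w\ \text{ a.e.} \tag{3.2}$$

**Lemma 8.** *If $\eta=\|\sqrt G-\sqrt{\hat G}\|\le\sqrt{\omega(w)}/10$, then, with $U$ and $W$ distributed according to $G$,*
$$\mathbb E\psi(U)^2\le C\omega(w),\qquad \mathbb E\psi(W)\ge c\,\omega(w)/w. \tag{3.3}$$

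*Proof.* If $|u-v|\le kw$, monotonicity gives $\hat\lambda_w(v)\le\hat\lambda_{(2k+1)w}(u-kw)$. Also $\hat G(u)\le\hat G(u-kw)$. Hence
$$\|\psi\sqrt{\hat G}\|\le\sum_{k\ge1}e^{1-k}e^{kw/2}\sqrt{\hat\omega((2k+1)w)}\le C\sqrt{\hat\omega(w)}.$$
The first bound follows from $\psi\le1$ and Lemma 6(c).

That lemma also gives $\|(\lambda_w-\hat\lambda_w)\sqrt G\|\le5\eta$, so $\mathbb E\lambda_w(U)\hat\lambda_w(U)\ge\omega(w)/2$. On $\{E\le w\}$ we have $\psi(W)\ge\hat\lambda_w(U)/e$. By independence and (2.1),
$$w\,\mathbb E\psi(W)\ge\mathbb E[\psi(W)\mathbf 1\{E\le w\}]\ge e^{-1}\mathbb E\lambda_w(U)\hat\lambda_w(U).\qquad∎$$

We shall also use the identity
$$e^t\,\mathbb E\psi(U+t)=\int_{-\infty}^te^s\,\mathbb E\psi(W+s)\,ds. \tag{3.4}$$
It follows from $U=W-E$ and holds for every bounded measurable $\psi$.

## 4. Inference II: Estimation of the Shape.

Let $\Omega$ be the true shape and $\Omega'$ a working shape. Put
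$$H=\log(\Omega'^{-1/2}\Omega\,\Omega'^{-1/2}),\qquad V=U_{\Omega'}(X),\qquad S=\frac{\Omega'^{1/2}X}{|\Omega'^{1/2}X|},$$
$$T=pSS^T-I,\qquad \xi=\tfrac p2\log(S^Te^HS).$$
Then $\operatorname{tr}H=0$, $\|H\|_F=d(\Omega,\Omega')$ and $V=U-\xi$. The direction $S$ is independent of $U$ and has density $e^{-\xi}$ with respect to the uniform law. We write $\mathbb E_0$ for expectation when $S$ is uniform. In particular, $\mathbb E_0e^{-\xi}=1$.

If $Z$ is standard Gaussian with direction $S$, then $pS^TMS=\mathbb E(Z^TMZ\mid S)$. Moment bounds for Gaussian quadratic forms therefore give, for symmetric $M$ and $k\ge1$,
$$(\mathbb E_0|\langle M,T\rangle|^k)^{1/k}\le Ck\|M\|_F .$$
Direct calculation gives $\mathbb E_0T=0$ and $\mathbb E_0[\langle H,T\rangle T]=2pH/(p+2)$. If $\|H\|_F\le R\le1$, then
$$0\le\xi-\tfrac12\langle H,T\rangle\le\tfrac p2S^TH^2S .$$
Consequently,
$$\mathbb E_0\big(\xi-\tfrac12\langle H,T\rangle\big)^2\le CR^4,\qquad \mathbb E_0e^{|\xi|/(CR)}\le2. \tag{4.1}$$
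Below, $\gamma_0\le1/2$ is a sufficiently small absolute constant and $B_0$ is a sufficiently large one.

### 4.1. *Initial Estimate.*

**Lemma 9.** *Assume (A1) and $m\ge CD$. There is an estimator in $\Theta$, based on $m$ directions, whose error is at most $C\sqrt{D/m}$ with probability at least $1-e^{-D}/2$, for every generator.*

*Proof.* We first show that the laws of the direction under $\Omega$ and $\Omega'$ are at total variation distance at least $c\min\{d(\Omega,\Omega'),1\}$. Their probabilities of the event $\{S^THS<0\}$ differ by
$$\mathbb E_0(e^{-\xi}-1)\mathbf 1\{S^THS<0\}\ge\tfrac14\mathbb E_0|\langle H,T\rangle|-C\|H\|_F^2\ge c\|H\|_F$$
when $\|H\|_F$ is small. The last step compares the second and fourth moments of $\langle H,T\rangle$. If $H$ is replaced by $tH$, the probability of the event becomes $\mathbb P(Z^THe^{-tH}Z<0)$. This is nondecreasing in $t$, which proves the claim for all $H$.

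The sets in (A1) are the sets on which one directional density exceeds another. The minimum distance estimator over these sets [24, 6] has total variation error at most $C\sqrt{D/m}$ with the stated probability. ∎

### 4.2. *The Generator from Estimated Radii.*

**Lemma 10.** *Let $G\in\mathcal G(L)$, $d(\Omega,\Omega')\le R\le\gamma_0$, $m\le n$ and $x\ge1$. Compute $\hat G$ from $m$ copies of $V$. With probability at least $1-e^{-x}$, the following holds for every $w\in[R/\gamma_0,1]$ such that $m\max\{\omega(w),\hat\omega(w)\}\ge B_0(K+x)$: we have $\omega(w)/2\le\hat\omega(w)\le2\omega(w)$, and $\psi_w$ satisfies (3.3).*

*Proof.* The variable $V$ has density $e^vG_0(v)$, where $G_0=\mathbb E_0G(\cdot+\xi)$ is again a generator. By (4.1), $G_0\in\mathcal G(2L)$. Convexity of squared Hellinger distance, Lemma 6 and (4.1) give $\|\sqrt{G_0}-\sqrt G\|^2\le C\omega(R)$.

On the event of Lemma 7(a), therefore,
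$$\|\sqrt{\hat G}-\sqrt G\|^2\le C\gamma_0\,\omega(w)+C(K+x)/m\le\max\{\omega(w),\hat\omega(w)\}/400 .$$
Apply Lemmas 6(c) and 8. ∎

### 4.3. *A Weighted Covariance Step.*

From $m$ fresh observations form
$$\hat H=-(p+2)\,\frac{\sum_i\psi(V_i)(S_iS_i^T-I/p)}{\sum_i(\psi+\psi')(V_i)}, \tag{4.2}$$
with $\hat H=0$ if the denominator vanishes.

**Lemma 11.** *Suppose that $\psi$ satisfies (3.2) and (3.3), and that $\|H\|_F\le R\le\gamma_0w$. There is a random matrix $N$ such that*
$$\mathbb P\{|\langle N,M\rangle|>wy\}\le2\exp\{-cm\,\omega(w)\min(y,y^2)\} \tag{4.3}$$
*for every $y>0$ and every fixed $M$ with $\|M\|_F=1$. Moreover, with probability at least $1-2\exp\{-cm\,\omega(w)R^2/w^2\}$,*
$$\|\hat H-H-\kappa N\|_F\le CR^2/w\quad\text{for some }\kappa\in[1/2,2]. \tag{4.4}$$

*Proof.* Put $b(t)=\mathbb E\psi(W+t)$, $b=b(0)$ and $Y=\psi(V)T$. By (3.2), $|\log(b(t)/b)|\le|t|/w$. By (3.4) and $\mathbb E_0T=0$,
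$$\mathbb EY=\mathbb E_0\Big[T\int_0^{-\xi}e^tb(t)\,dt\Big].$$
The inner integral differs from $-b\xi$ by at most $Cb\,\xi^2e^{2|\xi|/w}/w$. For any scalar function $h$ of $S$, duality gives $\|\mathbb E_0hT\|_F\le C(\mathbb E_0h^2)^{1/2}$. Hence, by (4.1),
$$\Big\|\mathbb EY+\frac{bp}{p+2}H\Big\|_F\le CbR^2/w .$$

Set $N=-(p+2)(\bar Y-\mathbb EY)/(bp)$, where $\bar Y$ is the sample mean. For $k\ge2$ we have $\psi(V)^k\le e^{2|\xi|/w}\psi(U)^2$. Thus
$$\mathbb E|\langle Y,M\rangle|^k\le C\omega(w)\,\mathbb E_0\big[e^{3|\xi|/w}|\langle M,T\rangle|^k\big]\le k!\,C^k\omega(w).$$
Bernstein's inequality and $bw\ge c\omega(w)$ prove (4.3).

Let $\hat b$ be the sample mean of $(\psi+\psi')(V)$. Differentiating (3.4) shows that
$$\mathbb E\hat b=\mathbb E_0e^{-\xi}b(-\xi)=b\,(1+O(R/w)).$$
The summands are bounded by $2/w$ and have second moment at most $C\omega(w)/w^2$. By Bernstein's inequality, $|\hat b/b-1|\le CR/w$ with the stated probability. Take $\kappa=b/\hat b$. ∎

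### 4.4. *A Dominating Law.*

Elliptical laws with nearby shapes can have different supports. The next lemma supplies one law that dominates all of them.

**Lemma 12.** *Let $G^+\ge G$ be nonincreasing, with $\|\sqrt{G^+}-\sqrt G\|\le\eta\le1$. Let $a\le1/4$ and $d(\Omega,\Omega')\le\gamma_0a$. Let $Q$ have density proportional to $q(x)=\mathbb E\,G^+(U_{\Omega'}(x)-aE)$. Then*
$$\chi^2(P_{\Omega,G}\,\|\,Q)\le C\{\omega(a)+\eta^2\}.$$

*Proof.* In the coordinates of $\Omega'$, the true density is $f=G(v+\xi)$. The event $\{aE\ge|\xi|\}$ shows that $q\ge e^{-|\xi|/a}f$. Hence $(f-q)^2/q\le4e^{|\xi|/a}(\sqrt f-\sqrt q)^2$. By convexity, Lemma 6 and (4.1),
$$\int\frac{(f-q)^2}q\le C\,\mathbb E_0\mathbb E\Big[e^{|\xi|/a}\big\{e^{|\xi|}\omega(|\xi|)+e^{aE}\omega(aE)+e^{aE}\eta^2\big\}\Big]\le C\{\omega(a)+\eta^2\}.$$
Finally, $z=\int q\le6$, and $\chi^2(P_{\Omega,G}\|Q)=z\int(f-q)^2/q-(z-1)^2$. ∎

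## 5. Inference III: Combined Approach and Theory.

### 5.1. *The Procedure.*

Fix a small constant $\gamma\le\gamma_0$ and a large constant $B\ge B_0$. The procedure maintains a shape $\Omega'\in\Theta$ and a radius $R$.

1. Apply Lemma 9 to half of the sample. Let $R=R_0=C\sqrt{D/n}$ be its error bound.
2. For $k=k_0,k_0-1,\dots,1$, where $k_0=\lceil\log_2\sqrt{n/D}\,\rceil$, put $m=\lfloor n/(8k^2)\rfloor$ and $x=D+k+1$. Perform steps 3 and 4.
3. Compute $\hat G$ from $m$ fresh copies of $V$. Look for $w=2^jR/\gamma\le1$, with $j\ge0$ an integer, such that
$$m\hat\omega(w)\ge B(K+x),\qquad m\hat\omega(w)R^2/w^2\ge Bx. \tag{5.1}$$
If there is none, end the round without changing $(\Omega',R)$.
4. Compute (4.2) with $\psi_w$ from $m$ further observations. Let $H^+$ be a point nearest to $\hat H$ in
$$\mathcal H=\{\log(\Omega'^{-1/2}\Omega''\Omega'^{-1/2}):\Omega''\in\Theta,\ d(\Omega',\Omega'')\le R\}.$$
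Replace $(\Omega',R)$ by $(\Omega'^{1/2}e^{H^+}\Omega'^{1/2},\,R/2)$.

At most $n$ observations are used. If $n\ge CD$, then $R_0\le\gamma$, $m\ge n/(16k^2)$ and $x\le3kD$.

**Proposition 13.** *Assume (A1), (A2), $n\ge CD$ and $G\in\mathcal G(L)$. With probability at least $1-e^{-D}$, the output satisfies*
$$d(\Omega',\Omega)\le R\le C\delta_n\sqrt{1+\min\{n,K\}/D}.$$
*For any known generator $G$, the same holds with $K=0$ if we use $\hat G=G$.*

*Proof.* We condition on the earlier rounds and suppose that $d(\Omega',\Omega)\le R$. We work on the event of Lemma 10. When $\hat G=G$, its conclusions hold by Lemma 8.

*The radius remains valid.* Suppose that step 4 is performed. By (A2) and (2.2), $\mathcal H$ has nets of mesh $2^{-j}R$ and size at most $e^{CD(j+1)}$. By (5.1), $x/(m\omega(w))\le 2R^2/(Bw^2)\le1$. Apply (4.3) to the normalized increments between successive nets, with $y=C(j+1)\sqrt{x/(m\omega(w))}$. Summing over $j$ gives
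$$\sup_{H'\in\mathcal H}|\langle N,H'-H\rangle|\le CRw\sqrt{x/(m\omega(w))}\le CR^2/\sqrt B .$$
For large $B$, this bound and (4.4) both hold except with probability $e^{-x}$. Since $H\in\mathcal H$,
$$\|H^+-H\|_F^2\le2\langle\hat H-H,H^+-H\rangle\le C(\gamma+B^{-1/2})R^2 .$$
By (2.2) and the choice of $\gamma$ and $B$, the new error is at most $R/2$. The total failure probability is at most $e^{-D}/2+2\sum_{k\ge1}e^{-D-k-1}\le e^{-D}$.

*The radius decreases.* Put $\delta_*=\delta_n\sqrt{1+K/D}$. We claim that step 4 is performed whenever $R\ge C_1k^3\delta_*$, where $C_1$ is large in terms of $\gamma$ and $B$.

Since $R\le R_0$ and $\delta_n\ge D/n$, this hypothesis implies $(K+x)/m\le C/C_1^2$. So there is a least $w=2^jR/\gamma$ with $m\omega(w)\ge2B(K+x)$, and it satisfies $w\le1$. Minimality and (3.1) give
$$w\le C(R+k^3\delta_*^2/\delta_n).$$
Using (3.1) once more,
$$\frac{m\omega(w)R^2}{w^2}\ge\frac{cDR^2}{k^2\delta_nw}\ge cD\min\Big\{\frac R{k^2\delta_n},\frac{R^2}{k^5\delta_*^2}\Big\}\ge cC_1kD\ge2Bx.$$
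As $\hat\omega(w)\ge\omega(w)/2$, this $w$ satisfies (5.1), which proves the claim.

Round $k$ thus replaces $R$ by at most $\max\{R/2,C_1k^3\delta_*\}$. The final radius is at most
$$\max\Big\{2^{-k_0}R_0,\ \max_{k\ge1}2^{1-k}C_1k^3\delta_*\Big\}\le C\delta_* .$$
It is also at most $R_0\le C\delta_n\sqrt{n/D}$. ∎

### 5.2. *Proof of Theorem 3.*

The upper bound is Proposition 13 with $G$ known.

For the lower bound, let $a=c_1\delta_n$ and take the set in (A3) with $r=\gamma_0a$. By Lemma 12 with $G^+=G$, all the corresponding sample laws are within Kullback–Leibler divergence $Cn\omega(a)\le Cc_1D$ of one law $Q^n$. For small $c_1$, Fano's inequality shows that every estimator errs by at least $r/(2A)$, at some point of the set, with probability greater than $1/2$. ∎

### 5.3. *Proof of Theorem 4.*

The upper bound follows from Proposition 13 and Theorem 3. Since $\Pi_n(L)\ge1$, for the lower bound we may assume that $\min\{n,K\}\ge CD$.

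We place many small jumps at random positions. Random step densities also underlie the negative result of [5]. Here we need a bound that remains sharp for a parameter of dimension $D$.

*The generators.* Let $\ell=L/2$ and $f_0(u)=e^{-|u|/\ell}/(2\ell)$. Put
$$J=\big\lceil\max\{\ell,(n\ell^2)^{1/3}\}\big\rceil,\qquad a=\ell/(8J).$$
Then $a\le1/8$, $na^2\asymp\min\{n,K\}$ and $na^2\le J$.

Divide $[0,\ell\log2]$ into $J$ intervals, each of $f_0$-mass $1/(4J)$. On interval $j$, let $y_j(u)\in[0,1]$ be the conditional distribution function of $f_0$. It satisfies $1/(8a)\le y_j'\le1/(4a)$. Define
$$\zeta(y)=(y+\tfrac14)\mathbf 1_{[-1/4,0)}(y)+(y-\tfrac14)\mathbf 1_{[0,1/4)}(y).$$
For $\sigma\in[1/4,3/4]$, set $\varphi_{j,\sigma}(u)=a\zeta(y_j(u)-\sigma)$ on interval $j$, and zero elsewhere. For $\tau\in[1/4,3/4]^J$ let
$$G_\tau(u)=e^{-u}f_0(u)\Big(1+\sum_j\varphi_{j,\tau_j}(u)\Big).$$

Each perturbation has $f_0$-integral zero, size at most $a/4$, slope at most $1/4$, and one downward jump. The logarithm of $e^{-u}f_0$ has slope in $[-3/2,-1/2]$. Hence $G_\tau$ is a generator, and $\mathbb E|U|^3\le8\ell^3=L^3$.

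The $J$ jumps are at least $2a$ apart, and each has relative size at least $a/3$. So $\omega(w)\ge cJwa^2/\ell\ge caw$ for $w\le a$. Since $na^2\ge CD$, Theorem 3 gives
$$r_n(G_\tau)\le CD/(na)\quad\text{for every }\tau. \tag{5.2}$$

*The information bound.* Let $\tau$ be uniform, and let $\bar P_\Omega$ be the resulting mixture of the laws $P^n_{\Omega,G_\tau}$. We show that
$$\mathrm{KL}(\bar P_\Omega\,\|\,\bar P_{\Omega'})\le Cn\,d(\Omega,\Omega')^2\qquad\text{if }d(\Omega,\Omega')\le a. \tag{5.3}$$
Put $F(u_1,\dots,u_n)=\mathbb E_\tau\prod_iG_\tau(u_i)$. The divergence equals
$$\mathbb E\log F(U_1,\dots,U_n)-\mathbb E\log F(U_1+\xi_1,\dots,U_n+\xi_n),$$
where $\xi_i=U_{\Omega'}(X_i)-U_\Omega(X_i)$. The $\xi_i$ are independent of each other and of $(\tau,U_1,\dots,U_n)$. They are distributed as $\xi$ under $\mathbb E_0$ in Section 4, with the two shapes interchanged. In particular, $\mathbb Ee^{-\xi_i}=1$. The Gaussian comparison preceding (4.1), with $d=d(\Omega,\Omega')\le1/8$, gives $\mathbb E\xi_i^2e^{|\xi_i|}\le Cd^2$.

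Change one coordinate at a time. When coordinate $i$ is changed, the others are $z_k=U_k+\xi_k$ for $k<i$ and $z_k=U_k$ for $k>i$. The corresponding term is $\mathbb E[\rho_z(U_i+\xi_i)-\rho_z(U_i)]$, where $\rho_z$ is $-\log F$ as a function of coordinate $i$.

Up to a constant factor, $e^{-\rho_z}$ is a mixture of the generators $G_\sigma$ in which the coordinates of $\sigma$ are independent, with densities
$$\pi_j(y\mid z)=\frac{\Lambda_j(y)}{\int_{1/4}^{3/4}\Lambda_j},\qquad \Lambda_j(y)=\prod_{k\ne i}\big(1+\varphi_{j,y}(z_k)\big),\qquad y\in[\tfrac14,\tfrac34].$$
Extend $\pi_j$ by zero. The function $\rho_z$ is Lipschitz. Differentiation gives $0\le\rho_z'(u)\le3/2+\pi_j(y_j(u)\mid z)$ on interval $j$, and $0\le\rho_z'\le3/2$ elsewhere.

Given $\tau$, the $z_k$ are independent, and each has density $f_0\cdot(1+O(a))$. This uses $d\le a$ and the Lipschitz property of $\log f_0$. Since the perturbations have $f_0$-integral zero,
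$$\mathbb E\Big[\frac{1+\varphi_{j,y}(z_k)}{1+\varphi_{j,\sigma}(z_k)}\,\Big|\,\tau\Big]=1+\int(\varphi_{j,y}-\varphi_{j,\sigma})f_0\,(1+O(a))=1+O(a^2/J).$$
Jensen's inequality, applied to the denominator of $\pi_j$, now gives
$$\mathbb E[\pi_j(y\mid z)\mid\tau]\le2e^{Cna^2/J}\le C .$$

Thus $\bar\psi(u)=\mathbb E[\rho_z'(u)\mid\tau]$ is bounded by $C$. Given $\tau$, the vector $z$ is independent of $(U_i,\xi_i)$. Apply (3.4) to $\bar\psi$, conditionally on $\tau$. The term under study becomes
$$\mathbb E\int_0^{\xi_i}\bar\psi(U_i+t)\,dt=\mathbb E\bar\psi(U_i)\;\mathbb E(1-e^{-\xi_i})+O\big(\mathbb E\xi_i^2e^{|\xi_i|}\big)=O(d^2).$$
Summing over $i$ proves (5.3).

*Conclusion.* Apply Fano's inequality to the laws $\bar P_\Omega$, using (A3) with $r=c\sqrt{D/n}\le a$. For every estimator there are $\Omega$ and $\tau$ at which its error exceeds $c\sqrt{D/n}$ with probability greater than $1/2$. By (5.2),
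$$\Pi_n(L)^2\ge c\,na^2/D\ge c\min\{n,K\}/D.\qquad∎$$

### 5.4. *Proof of Theorem 5.*

We run the oracle estimators of a net of generators and then select one of the results. The difficulty is that sample laws from the same cell of Lemma 7(b) can be almost mutually singular. An oracle estimator for one of them may then fail with probability near one under another. We repair this by randomly replacing a small fraction of the data.

For a law $Q$ and $0<t<1$, let $\mathsf T_Q$ be the Markov operator that independently replaces each of $n$ observations, with probability $t$, by a draw from $Q$. The reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen [15] states that, for $h\ge0$,
$$\|\mathsf T_Qh\|_{L^\beta(Q^n)}\ge\|h\|_{L^\alpha(Q^n)}\qquad\text{if }\beta<\alpha<1,\quad 1-t\le\frac{1-\alpha}{1-\beta}. \tag{5.4}$$
Liu, van Handel and Verdú [14] use it in a related way to prove converse coding theorems.

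**Lemma 14.** *Let $P,P',Q$ be laws with $n\int(\sqrt{dP}-\sqrt{dP'})^2\le K$, and with $\chi^2(P\|Q)$ and $\chi^2(P'\|Q)$ at most $MD/n$. If $P'^n(\mathcal A)\ge1/2$, then*
$$P^n\big\{\mathsf T_Q\mathbf 1_{\mathcal A}<e^{-(2+M)tD}\big\}\le2e^{K-t^2D/4}.$$

*Proof.* Put $\bar P=(P+P')/2$. Both $\chi^2(P\|\bar P)$ and $\chi^2(P'\|\bar P)$ are at most $K/n$. By Cauchy–Schwarz, every event $\mathcal B$ satisfies
$$\max\{P^n(\mathcal B),P'^n(\mathcal B)\}^2\le e^K\bar P^n(\mathcal B).$$
In particular, $\bar P^n(\mathcal A)\ge e^{-K}/4$. Apply (5.4) to $\bar P$ with $\alpha=t/2=-\beta$. It gives
$$\int(\mathsf T_{\bar P}\mathbf 1_{\mathcal A})^{-t/2}\,d\bar P^n\le4e^K.$$
The event $\mathcal B=\{\mathsf T_{\bar P}\mathbf 1_{\mathcal A}<e^{-tD}\}$ therefore has $\bar P^n(\mathcal B)\le4e^{K-t^2D/2}$. Hence $P^n(\mathcal B)\le2e^{K-t^2D/4}$.

Apply Cauchy–Schwarz once more, now to the replaced positions and their new values. Pointwise,
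$$(\mathsf T_{\bar P}\mathbf 1_{\mathcal A})^2\le\{1+t\chi^2(\bar P\|Q)\}^n\,\mathsf T_Q\mathbf 1_{\mathcal A}\le e^{MtD}\,\mathsf T_Q\mathbf 1_{\mathcal A}.\qquad∎$$

We now prove the theorem. Use a main sample of size $n$ and three further blocks of size $m=\lfloor\varepsilon n/3\rfloor$. Write $r=r_n(G)\asymp\delta_n$. We may assume $K\le D$. Taking $n\ge C_\varepsilon D$ makes all radii below as small as needed.

*Step 1: localization.* By Proposition 13, the first block gives $(\Omega',R')$ with
$$d(\Omega',\Omega)\le R'\le C_\varepsilon r .$$
Compute $\hat G$ from the second block, and apply Lemma 10 with radius $R'$ and $x=D$. Let $R$ be the least number $2^jR'/\gamma_0$, $j\ge0$, with $m\hat\omega(R)\ge B_1D$, where $B_1\ge4B_0$ is a large constant.

The least such dyadic number at which $m\omega\ge2B_1D$ passes this test. By (3.1), therefore, $R\le C_\varepsilon r$. Conversely, $m\omega(R)\ge B_1D/2$, so Lemma 6(a) gives $R\ge4r$ when $B_1$ is large. Also $R\ge2R'$. These statements hold except with probability $2e^{-D}$, and we condition on them. If any construction below is undefined, the estimator returns $\Omega'$.

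*Step 2: a statistic for comparing candidates.* Put $w=R/\gamma_\varepsilon$ and compute $\hat H$ from the third block. Choose $\gamma_\varepsilon\le\gamma_0$ so small that the bound in (4.4) is at most $\varepsilon r/40$. Since $m\omega(w)\ge B_1D/2$, (4.4) fails with probability at most $2e^{-c_\varepsilon D}$.

We have $r/w\ge c_\varepsilon$. By (4.3), there is $\theta=\theta_\varepsilon>0$ such that, for every fixed $M$ of norm one,
$$\mathbb P\{|\langle N,M\rangle|>\varepsilon r/80\}\le2e^{-\theta D}. \tag{5.5}$$

*Step 3: a short list.* In each cell $\mathcal C_j$ of Lemma 7(b), choose a generator $G_j$ and an $n$-sample estimator $\hat\Omega_j$ such that
$$P^n_{\Omega,G_j}\Big\{d(\hat\Omega_j,\Omega)\le(1+\varepsilon/2)\inf_{G'\in\mathcal C_j}r_n(G')\Big\}\ge\frac12\qquad\text{for all }\Omega\in\Theta .$$
This is possible because the infimum is positive, by Theorem 3 and (3.1). Any randomization in $\hat\Omega_j$ is handled by attaching an independent uniform variable to each observation.

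Let $Q_j$ be the law in Lemma 12 built from $\Omega'$, from $a=R'/\gamma_0$, and from the supremum $G_j^+$ of the cell. If $G\in\mathcal C_j$, Lemmas 6 and 12 show that both $P_{\Omega,G}$ and $P_{\Omega,G_j}$ are within $\chi^2$ divergence $M_\varepsilon D/n$ of $Q_j$, for a constant $M_\varepsilon$.

For every $j$, make $\lceil De^{(2+M_\varepsilon)tD}\rceil$ independent perturbations of the main sample using $\mathsf T_{Q_j}$. Apply $\hat\Omega_j$ to each, and collect all the outputs in a list.

First choose $t$ small in terms of $\theta$ and $M_\varepsilon$. Then require $K\le c_\varepsilon D$, with $c_\varepsilon\le t^2/8$ sufficiently small. Since $K\ge1$, this also makes $D$ large. The list then has at most $e^{\theta D/2}$ members.

Apply Lemma 14 to the cell containing $G$. Except with probability $2e^{-t^2D/8}+e^{-D}$, the list contains a shape $\Omega_*$ with
$$d(\Omega_*,\Omega)\le(1+\varepsilon/2)r .$$
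Discard all members farther than $R$ from $\Omega'$. The shape $\Omega_*$ survives, because $R'+2r\le R$.

*Step 4: selection.* Represent each remaining shape $\Omega''$ by $H''=\log(\Omega'^{-1/2}\Omega''\Omega'^{-1/2})$. Output the shape $\hat\Omega$ whose representative is nearest to $\hat H$.

Given the first two blocks, the list is independent of the third. By (4.4), (5.5) and a union bound, except with probability $Ce^{-c_\varepsilon D}$ every candidate satisfies
$$|\langle\hat H-H,H''-H\rangle|\le\upsilon\|H''-H\|_F,\qquad\upsilon=\varepsilon r/20 .$$
Let $s$ and $s_*$ be the distances from $H$ to the representatives of $\hat\Omega$ and $\Omega_*$. The choice of $\hat\Omega$ gives
$$s^2-2\upsilon s\le s_*^2+2\upsilon s_*,$$
so $s\le s_*+2\upsilon$. By (2.2),
$$d(\hat\Omega,\Omega)\le(1+CR)(1+\varepsilon/2+\varepsilon/10)\,r\le(1+\varepsilon)r.\qquad∎$$

## 6. Application to Special Problems.

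### 6.1. *Sparse Precision Matrices.*

Let $1\le s\le q=p(p-1)/2$, and let $\Theta_s$ consist of the shapes with at most $s$ nonzero entries above the diagonal. No bound on the eigenvalues is imposed.

**Corollary 15.** *Theorems 3–5 hold for $\Theta_s$, with an absolute constant $A$ and*
$$D=p+s\log(ep^2/s).$$

*Proof.* The sets in (A1) are halfspaces in the variables $x_ix_j$. Their normals lie in a union of $\binom q{\min(2s,q)}$ subspaces of dimension at most $p+2s$. Sauer's lemma gives (A1).

On a unit ball about $\Omega$, the metric $d$ is comparable to the Euclidean distance induced by $\|\Omega^{-1/2}(\cdot)\Omega^{-1/2}\|_F$. A volume bound in each of $\binom qs$ subspaces gives (A2).

For (A3), the matrices $e^H$ with $H$ diagonal and traceless give $\max\{16,e^{cp}\}$ points. The sparse Varshamov–Gilbert bound gives $\exp\{cs\log(ep^2/s)\}$ points of the form $(I+M)/\det(I+M)^{1/p}$, where $M$ is sparse with zero diagonal and $\|M\|_F\le cr$. Their logarithms are $M+O(\|M\|_F^2)$, so (2.2) gives the required separation. Use the larger of the two sets. ∎

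### 6.2. *Unrestricted Shapes.*

For $s=q$ we may take $D=p^2$. Then, for $n\ge Cp^2$,
$$\Pi_n(L)^2\asymp1+\min\{n,(nL^2)^{1/3}\}/p^2 .$$
As $p\to\infty$, this gives the following thresholds. Exact adaptation is meant in the sense of Theorem 5.

| Order of $L$ | Example in the class | Exact adaptation | Unbounded price |
|---|---|---|---|
| $p$ | Student | $p^2\ll n\ll p^4$ | $n\gg p^4$ |
| $\sqrt p$ | Gaussian | $p^2\ll n\ll p^5$ | $n\gg p^5$ |
| $1$ | Uniform on an ellipsoid | $p^2\ll n\ll p^6$ | $n\gg p^6$ |

Each row concerns the whole class $\mathcal G(L)$. For fixed $p$ and $L$, the squared price grows like $n^{1/3}$, which measures how far the classical adaptation theorem is from holding uniformly over unimodal generators. For $L\ge n$, the squared price has order $n/p^2$, and an estimator that discards the radii already attains it.

For unrestricted shapes, the projection in Section 5.1 merely rescales $\hat H$. After initialization, each round consists of an isotonic fit, a weighted covariance matrix and a matrix exponential.

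## 7. Conclusion.

For centered unimodal elliptical laws in $\mathcal G(L)$, with $n$ large compared with $D$, uniform adaptation of the shape is decided by comparing $(nL^2)^{1/3}$ with $D$. When the parameter has much the larger effective dimension, the oracle can be matched in its leading constant with a negligible fraction of extra data, even for discontinuous generators. When the generator has much the larger one, no estimator attains the oracle's rate throughout the class.

The results assume a known center, and the estimators use the bound $L$. The estimator of Theorem 5 calls near-minimax oracle rules exponentially many times. We have not determined whether the exact constant can be attained in polynomial time.
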